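\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\HH{\mathcal H}
\def\N{\mathbb N}
\def\E{{\bf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Bayesian Learners for Arbitrary Littlestone Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online classification in the mistake-bound model. An adversary presents points one at a time, labelled by an unknown function from a known class $\HH$, and each label has to be predicted before it is revealed. The optimal number of mistakes is the Littlestone dimension $d$ of $\HH$. We ask whether a bound depending only on $d$ can be achieved by a Bayesian learner, which fixes a prior on functions in advance and then only conditions it on the data.

We show that it can, and we find the price. For every class on a finite domain there is a prior under which posterior sampling and the posterior majority vote (weighted halving) make $O(d^2)$ mistakes on every realizable sequence, whatever the sizes of the class and of the domain. For posterior sampling this is optimal: on some classes every prior leads to $\Omega(d^2)$ expected mistakes. The same holds on infinite domains if lexicographic priors are allowed. With ordinary priors on infinite domains, posterior sampling has a finite bound if and only if the class is countable and $d$ is finite, and the worst case is then $2^{\Theta(d)}$. The prior has to charge functions outside the class: already for $d=2$, every prior on $\HH$ itself can be forced to make $(1-o(1))\log|\HH|$ mistakes.
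\end{abstract}

\section{Introduction}
Let $\HH$ be a class of functions from a set $\X$ to $\{0,1\}$. A learner is shown points $x_1,x_2,\dots$ of $\X$. It predicts the label of each point, and is then told the correct label $h(x_t)$, where $h\in\HH$ is unknown. Nothing is assumed about how $h$ and the points are chosen.

One of the oldest methods for this problem is Bayesian. Fix a prior, condition it on the labels seen so far, and predict either with the majority vote of the posterior or with a function drawn from it. With the uniform prior on a finite class the majority vote is the halving algorithm, which makes at most $\log|\HH|$ mistakes. The optimal number of mistakes, however, is the Littlestone dimension $d$ of $\HH$, which can be constant for arbitrarily large classes. The algorithm that attains it compares dimensions of subclasses and uses no prior. This raises the following question. \emph{If some learner makes few mistakes on a class, is there a prior with which the Bayesian learner makes few mistakes on it?} We answer the question in the affirmative, and determine how much posterior sampling has to lose.

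The {\bf motivation} is to understand how much of learning can be expressed as a preference among hypotheses that is fixed before the data arrive. Bayesian prediction, Thompson sampling, minimum description length and regularized interpolation are all of this kind. It matters for these methods whether a failure can always be repaired by a better prior. The requirement is restrictive in the online model, since one prior has to serve all sequences of points, and its predictions for different orderings of the same data are tied together by the Bayes rule.

{\bf Prior work}. The classical guarantee for a prior $\pi$ is that the majority vote makes at most $\log(1/\pi(h))$ mistakes when the target is $h$ \cite{BF72,Lit88,LW94}. No choice of $\pi$ makes this smaller than $\log|\HH|$ for all targets. It is the best worst-case guarantee for a fixed prior on a general class that we know of. Halving with the uniform prior is known not to be optimal \cite{Lit88,MT92}. Bounds in terms of the VC dimension are given in \cite{HKS94}; they hold on average over a target drawn from the prior, and grow with the length of the sequence.

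If the weights may depend on the sequence in other ways than by conditioning, then voting suffices. In \cite{HLM21} it is shown that $O(d)$ mistakes can be attained by majority votes of members of $\HH$, with the voters chosen anew as the data arrive. The experts of \cite{BPS09} are learning algorithms, whose predictions depend on the order of the examples. Neither construction gives a prior on functions. Priors that do not depend on the data distribution have been studied in the statistical setting \cite{LM20,MSS23}, where the quantity of interest is the divergence between the posterior and the prior; in our construction this divergence is unbounded. Learning with the first consistent function in a fixed list goes back to \cite{Gold67}, and is used for sample compression in \cite{DKSZ16}. For recent work on other structural properties of Littlestone classes, namely private learning and stable compression, see \cite{MY26,Stable26}.

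Our upper bounds borrow from the work that connects learning with model theory. We rank functions by the dimension of the subclasses that agree with them on a few points. This is related to Morley rank, to the consistency dimension studied in \cite{CF20}, and to the irreducible classes of \cite{GGKM21}. We also use the good sets of \cite{MS14} and their majority votes, as in \cite{MM22}. The quadratic lower bound uses Ramsey's theorem and a combinatorial form of the Borsuk--Ulam theorem. These tools were applied to lower bounds for stable learning in \cite{ALMM19,LM20} and in \cite{CCMY24}, respectively.

{\bf The results.} We first show that every class of dimension $d$ on a finite domain has a prior with which both Bayesian learners make $O(d^2)$ mistakes (Theorem~\ref{th:up}). The prior has a simple form. Functions are arranged in $O(d)$ levels, each overwhelmingly more likely than the next. Although the levels can be arbitrarily large, the highest level that is compatible with the data contains only $2^{O(d)}$ compatible functions. On an infinite domain the same levels define a lexicographic prior with the same bound.

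We then characterize the classes on which posterior sampling with an ordinary, countably additive, prior has a finite mistake bound: these are the countable classes of finite dimension (Theorem~\ref{th:count}). Every such class can be included in a list of functions so that predicting with the first consistent one results in $2^{O(d)}$ mistakes.

Three lower bounds complete the picture. Priors supported on the class itself give no bound in terms of $d$ (Theorem~\ref{th:proper}). For posterior sampling, the quadratic bound of Theorem~\ref{th:up} is optimal up to a constant factor (Theorem~\ref{th:low}), and the exponential bound of Theorem~\ref{th:count} is optimal up to the constant in the exponent (Theorem~\ref{th:exp}). For the majority vote on finite domains, we leave open where between $d$ and $O(d^2)$ the optimal bound lies.

Section~\ref{s:pre} contains the definitions. The priors are constructed in Section~\ref{s:up}, and the lower bounds are proved in Section~\ref{s:low}. Section~\ref{s:disc} lists the questions that remain.

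\section{Preliminaries}\label{s:pre}
Let $\X$ be a set and let $\HH\subset\{0,1\}^\X$ be nonempty. We write $\log$ for the binary logarithm. An \emph{example} is a pair $(x,y)\in\X\times\{0,1\}$, and a \emph{sample} is a finite multiset of examples. The union of samples, with multiplicities, is denoted by $S+T$. For $g\in\{0,1\}^\X$ let $e(g,S)$ be the number of examples $(x,y)$ in $S$ with $g(x)\ne y$, and let $e(\HH,S):=\min_{h\in\HH}e(h,S)$. We say that $g$ \emph{agrees} with $S$ if $e(g,S)=0$, and write $[S]$ for the set of all such $g$. A sample is \emph{realizable} if some $h\in\HH$ agrees with it.

A \emph{tree} is a finite rooted tree in which each internal node is labelled by a point of $\X$ and has two children, corresponding to the labels $0$ and $1$. Each path from the root to a leaf is thus a sample. A set of functions $F$ \emph{shatters} a tree if every such path agrees with some member of $F$. The \emph{Littlestone dimension} $\dim F$ is the largest $n$ such that $F$ shatters a tree all of whose leaves have depth $n$. A set of dimension $0$ has one element. If a point splits a set of finite dimension into two nonempty parts, then one of the parts has a smaller dimension.

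\begin{theorem}[\cite{Lit88,LW94}]\label{th:lit}
(i) The least worst-case number of mistakes of a deterministic learner on realizable sequences equals $\dim\HH$. (ii) Any $m$ deterministic learners can be combined into one that makes at most $(k+\log m)/\log(4/3)$ mistakes on every sequence on which one of them makes at most $k$.
\end{theorem}

\begin{definition}[prior, loss]
A prior for $\HH$ is a probability measure $\pi$ on $\{0,1\}^\X$, with the product sigma-field, such that $\pi[S]>0$ for every realizable $S$. Its posteriors are $\pi_S:=\pi(\cdot\,|\,[S])$. For a realizable sequence of examples $z_1,\dots,z_n$ let $S_t:=z_1+\dots+z_t$, and let $p_t:=\pi_{S_{t-1}}[z_t]$ be the probability given to the correct label in round $t$. The loss of $\pi$ is
$$
\ell(\pi,\HH):=\sup\sum_{t=1}^n(1-p_t),
$$
where the supremum is over all $n$ and all realizable sequences.
\end{definition}
The loss is the worst-case expected number of mistakes of posterior sampling. The majority vote can err only if $p_t\le1/2$, so it makes at most $2\ell(\pi,\HH)$ mistakes, however ties are broken. In particular, $\ell(\pi,\HH)\ge\frac12\dim\HH$.

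On infinite domains it is useful to allow conditioning on events of probability zero, in the manner of \cite{Renyi55}.
\begin{definition}[generalized prior]
A generalized prior for $\HH$ assigns to each realizable sample $S$ a probability measure $\pi_S$, which depends only on the set of examples in $S$, so that $\pi_S[S]=1$ and
\begin{equation}\label{eq:bayes}
\pi_S[T]=\pi_S[S']\,\pi_{S'}[T]\qquad\text{whenever $S\subset S'\subset T$ and $S'$ is realizable.}
\end{equation}
Its loss is defined as above.
\end{definition}
Thus $\pi_{S'}$ is obtained from $\pi_S$ by conditioning whenever $\pi_S[S']>0$. Every prior defines a generalized prior. Suppose that some consecutive rounds lead from the sample $S$ to the sample $S'$. By~(\ref{eq:bayes}), the product of the $p_t$ over these rounds is $\pi_S[S']$. Hence, with $v$ denoting the total variation distance and the sum taken over the same rounds,
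\begin{equation}\label{eq:basic}
v(\pi_S,\pi_{S'})\le1-\pi_S[S']\le\sum_t(1-p_t)\le-\ln\pi_S[S'].
\end{equation}
We will also use the fact that, for an infinite sequence $p_t\in(0,1]$,
\begin{equation}\label{eq:prod}
\sum_t(1-p_t)<\infty\quad\text{implies}\quad\prod_tp_t>0.
\end{equation}

\section{Priors for arbitrary classes}\label{s:up}
This section gives two constructions. The first applies to every class of finite dimension, and yields an ordinary prior when the domain is finite. The second yields an ordinary prior for every countable class of finite dimension. Some examples follow the proofs.

\begin{theorem}\label{th:up}
Let $\dim\HH\le d$ and put $D:=5d+1$. There is a generalized prior $\pi$ with
$$
\ell(\pi,\HH)<37D^2,
$$
each posterior of which is uniform on a set of at most $2^{51D}$ functions. If $\X$ is finite, then the same bound on the loss is attained by an ordinary prior.
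\end{theorem}

The proof goes as follows. We define the rank of a sample, which measures how many more mistakes can be forced after it. A function is placed on a high level if all small samples that it agrees with have a high rank. Suppose that very many functions of one level agree with the data. Then some of them are nearly unanimous at every point while still forming a set of large dimension, and their majority vote turns out to lie on a higher level. So the highest level that agrees with the data must be small, and halving within it is cheap. To obtain the size $2^{O(d)}$, we use a rank that is insensitive to a few wrong labels, and apply the argument on a sequence of scales.

\begin{proof}
\noindent{\em Step 1: the rank of a sample.} For any sample $T$, realizable or not, define
$$
R(T):=\sup_{\tau}\ \min_{U}\ \big(|U|-5e(\HH,T+U)\big),
$$
where $\tau$ ranges over trees and $U$ over the root-to-leaf paths of $\tau$. The tree with one node shows that $R(T)>-\infty$, and that $R(T)\ge0$ if $T$ is realizable. Adding an example $z$ increases $e(\HH,\cdot)$ by $0$ or $1$, so
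\begin{equation}\label{eq:lip}
R(T+z)\le R(T)\le R(T+z)+5.
\end{equation}

Next we show that
\begin{equation}\label{eq:range}
R(T)\le R(\emptyset)\le5d<D.
\end{equation}
This is a form of the bound for learning with wrong labels from \cite{AL99}; we include a proof. Fix a tree, and a deterministic learner that makes at most $d$ mistakes on realizable sequences, defined arbitrarily on other histories. Walk down the tree at random, keeping a history that is initially empty. At each node, compute the prediction of the learner from the history. With probability $2/3$ follow this prediction. With probability $1/6$ follow the opposite label and append the example to the history. With probability $1/6$ follow the opposite label and append nothing.

Let $U$ be a path, and let $h\in\HH$ attain $k:=e(\HH,U)$. One way to traverse $U$ is to append exactly those mispredicted examples that agree with $h$. The history is then a realizable sequence on which the learner is always wrong, so at most $d$ examples are appended. At most $k$ other examples are mispredicted. Hence the walk follows $U$ with probability at least $(2/3)^{|U|}4^{-d-k}$. Since $\sum_U2^{-|U|}=1$, some path is followed with probability at most $2^{-|U|}$. For this path $(4/3)^{|U|}\le4^{d+k}$, and therefore $|U|\le5(d+k)$. This proves~(\ref{eq:range}).

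In particular, $R$ is integer-valued and the supremum in its definition is attained. Joining optimal trees for $T+(x,0)$ and $T+(x,1)$ under a root labelled $x$, we obtain, for every $x\in\X$,
\begin{equation}\label{eq:split}
\min_{y\in\{0,1\}}R(T+(x,y))\le R(T)-1.
\end{equation}

{\em Step 2: the levels.} For $r=0,\dots,D$ let
\begin{equation}\label{eq:G}
G_r:=\big\{g\in\{0,1\}^\X:\ R(T)\ge r\text{ for every $T$ with $g\in[T]$ and }|T|\le2(D-r)\big\}.
\end{equation}
We have $\HH\subset G_0$, and $G_D=\emptyset$ by~(\ref{eq:range}). The levels have the following property.

\medskip
\noindent{\bf (A)} {\em Let $0\le r<r+j\le D$, and let $T$ satisfy $|T|\le2(D-r-j)$ and $R(T)<r+j$. Then the set $\{f\in G_r: e(f,T)<j/5\}$ has dimension at most $2j-2$.}
\medskip

Indeed, suppose that this set shatters a tree with all leaves at depth $2j-1$. Descending the tree according to~(\ref{eq:split}), we find a path $U$ with
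$$
R(T+U)\le(r+j-1)-(2j-1)=r-j.
$$
Some $f$ in the set agrees with $U$. Let $T'$ be obtained from $T$ by deleting the examples on which $f$ errs. Since $5e(f,T)\le j-1$, inequality~(\ref{eq:lip}) gives $R(T'+U)\le r-1$. But $f$ agrees with $T'+U$ and $|T'+U|\le2(D-r)$, which contradicts $f\in G_r$.

Taking $T=\emptyset$ and $j=D-r$ in (A), we get, for $r<D$,
\begin{equation}\label{eq:dimG}
\dim G_r\le2(D-r)-2.
\end{equation}

{\em Step 3: counting.} Let $0<\epsilon<1/2$. Call a finite nonempty set $A$ of functions \emph{$\epsilon$-concentrated} if there is a function $g$ such that, at every point, at most $\epsilon|A|$ members of $A$ differ from $g$. This $g$ is the majority vote of $A$.

Every finite nonempty set $A$ with $\dim A\le i$ has an $\epsilon$-concentrated subset of size at least $\epsilon^i|A|$. To see this, note that if $A$ is not concentrated, then some point splits it into two parts of size greater than $\epsilon|A|$. Pass to a part of smaller dimension and repeat. After at most $i$ steps the set is concentrated.

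Put $\epsilon_j:=j/(40D)$. We claim the following.

\medskip
\noindent{\bf (B)} {\em Let $r<D$ and let $F\subset G_r$ be finite. Suppose that for each $j=1,\dots,D-r$, every $\epsilon_j$-concentrated set $A\subset F$ has a subset of size at least $|A|/4$ and of dimension at most $2j-2$. Then $|F|\le2^{51D}$.}
\medskip

Let $M(i)$ be the largest size of a subset of $F$ of dimension at most $i$, so that $M(0)\le1$. Passing first to a concentrated subset and then using the assumption, we obtain
$$
M(4j-2)\le4\,\epsilon_j^{-(4j-2)}M(2j-2)\le(40D/j)^{4j}M(2j-2).
$$
Apply this for $j=1,2,4,\dots,J$, where $J$ is the largest power of two not exceeding $D-r$. By~(\ref{eq:dimG}), $\dim F\le4J-2$. Since $t\log(40D/t)$ is increasing on $(0,D]$, it follows that
$$
\log|F|\le\sum_{j=1,2,4,\dots,J}4j\log\frac{40D}{j}\le4D\sum_{i\ge0}2^{-i}(i+\log40)=8D(1+\log40)\le51D.
$$

{\em Step 4: the highest level is small.} For a realizable $S$, let $r(S)$ be the largest $r$ for which $G_r\cap[S]$ is nonempty, and let $F_S:=G_{r(S)}\cap[S]$. Write $r=r(S)$, and note that $0\le r<D$.

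Let $1\le j\le D-r$, and let $A\subset F_S$ be $\epsilon_j$-concentrated, with majority vote $g$. All members of $A$ agree with $S$, hence so does $g$. By the choice of $r$ we have $g\notin G_{r+j}$. Thus $g$ agrees with a sample $T$ such that $|T|\le2(D-r-j)$ and $R(T)<r+j$. The average of $e(f,T)$ over $f\in A$ is at most $2D\epsilon_j=j/20$. By Markov's inequality, at least three quarters of the members of $A$ satisfy $e(f,T)<j/5$, and by (A) they form a set of dimension at most $2j-2$. So (B) applies to every finite subset of $F_S$, and
\begin{equation}\label{eq:top}
|F_S|\le2^{51D}.
\end{equation}

{\em Step 5: the prior and its loss.} Let $\pi_S$ be the uniform distribution on $F_S$. If $S\subset S'$ and $\pi_S[S']>0$, then $r(S')=r(S)$ and $F_{S'}=F_S\cap[S']$. Hence~(\ref{eq:bayes}) holds.

Along a realizable sequence, $r(S_t)$ does not increase. Consider the interval of rounds $t$ in which $r(S_{t-1})$ has a given value, and let $S$ and $S'$ be the samples seen before its first and before its last round. By~(\ref{eq:top}), $\pi_S[S']\ge2^{-51D}$. By~(\ref{eq:basic}), the rounds of the interval other than the last contribute at most $51D\ln2$ to the loss, and the last contributes at most $1$. There are at most $D$ intervals, so
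$$
\ell(\pi,\HH)\le D(1+51D\ln2)<37D^2.
$$

Finally, let $\X$ be finite, and give each function $g$ a prior weight proportional to $\sum_{r:\,g\in G_r}\lambda^r$. As $\lambda\to\infty$, the posterior given any realizable $S$ converges to the uniform distribution on $F_S$. Repeated points contribute nothing to the loss, and there are finitely many sequences without repetitions. Hence the loss is less than $37D^2$ for $\lambda$ large enough.
\end{proof}

On an infinite domain the last step is not available. A level can be infinite, and then real weights cannot make each of its members heavier than a given function of the next level. Nevertheless, the levels can be interleaved so that the number of mistakes remains bounded.

\begin{theorem}\label{th:count}
A class $\HH$ has an ordinary prior of finite loss if and only if it is at most countable and $\dim\HH<\infty$. In this case, with $D:=5\dim\HH+1$, there is a finite or infinite list $g_1,g_2,\dots$ of functions, containing $\HH$, such that predicting with the first function that agrees with the past examples results in at most $D2^{51D}$ mistakes on every realizable sequence. The prior with weights $\pi(g_k)$ proportional to $3^{-k}$ has loss at most $2^{53D}$.
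\end{theorem}

\begin{proof}
{\em Necessity.} Let $\ell(\pi,\HH)<\infty$. We have already seen that $\dim\HH\le2\ell(\pi,\HH)$. For $h\in\HH$, let $c(h)$ be the infimum of $\pi[S]$ over the samples that $h$ agrees with. This infimum is approached along an increasing sequence of samples, so $c(h)>0$ by~(\ref{eq:prod}). Any finitely many members of $\HH$ are distinguished by a finite set of points, so their values $c(h)$ sum to at most $1$. Hence $\HH$ is at most countable.

{\em Sufficiency, Step 1: the list.} Write $\HH=\{h_1,h_2,\dots\}$, with repetitions if $\HH$ is finite, and let $\HH_n:=\{h_1,\dots,h_n\}$. Let $G_r^n$ be the levels~(\ref{eq:G}) of the class $\HH_n$, defined with the same $D$. The rank of a sample can only increase with the class, so
$$
G_r^n\subset G_r^{n+1}\subset G_r.
$$
Let $\mathcal A_n$ be the set of all Boolean combinations of $h_1,\dots,h_n$. These sets are finite, increasing, and closed under majority votes.

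For $n=1,2,\dots$, and for each $n$ in the order $r=D-1,\dots,0$, append to the list those members of $G_r^n\cap\mathcal A_n$ that are not yet in it. We say that they are listed at stage $(n,r)$. The list contains $\HH$, because $h_n\in G_0^n\cap\mathcal A_n$.

{\em Step 2: the mistakes.} Fix a realizable sequence and a value of $r$. Consider the rounds in which the learner errs using a function listed at a stage of the form $(n,r)$. Let $f_1,\dots,f_N$ be the functions used in these rounds, let $(n_t,r)$ be the stage of $f_t$, and let $Q_t$ be the sample seen before the round in which $f_t$ errs. The functions are distinct, $n_1\le\dots\le n_N$, and $f_s$ agrees with $Q_t$ whenever $s\ge t$. We verify the assumption of (B) for $F:=\{f_1,\dots,f_N\}\subset G_r$.

Let $1\le j\le D-r$, and let $A\subset F$ be $\epsilon_j$-concentrated, with majority vote $g$. Let $A'$ consist of the first $\lceil|A|/2\rceil$ members of $A$, and let $f_t$ be the last of these. The members of $A$ from $f_t$ onwards make up at least half of $A$ and agree with $Q_t$. Hence $g$ agrees with $Q_t$. At every point at most $2\epsilon_j|A'|$ members of $A'$ differ from $g$. Hence $g$ is also the majority vote of $A'$, and so $g\in\mathcal A_{n_t}$.

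It follows that $g\notin G^{n_t}_{r+j}$, since otherwise a function that agrees with $Q_t$ would have been listed before the stage of $f_t$. Thus $g$ agrees with a sample $T$ that satisfies the assumptions of (A) for the class $\HH_{n_t}$. The average of $e(f,T)$ over $f\in A'$ is at most $4D\epsilon_j=j/10$, so at least half of the members of $A'$ satisfy $e(f,T)<j/5$. Since $A'\subset G_r^{n_t}$, they form a set of dimension at most $2j-2$, and there are at least $|A|/4$ of them.

By (B), $N\le2^{51D}$. Summing over $r$ gives the bound on the number of mistakes.

{\em Step 3: the loss.} With weights proportional to $3^{-k}$, the first function that agrees with the data has posterior probability at least $2/3$. The rounds fall into at most $D2^{51D}+1$ intervals on which this function stays the same. By~(\ref{eq:basic}), each interval contributes at most $\ln(3/2)+1<2$ to the loss. The total is at most $4D2^{51D}\le2^{53D}$.
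\end{proof}

{\noindent\bf Example: rows and cells.} Let $\X$ consist of points $a_i$ and $b_{ij}$, and let $\HH$ consist of the indicators $h_{ij}$ of the sets $\{a_i,b_{ij}\}$. Predicting $0$ at all new points results in at most two mistakes, so $\dim\HH\le2$. Three levels give a generalized prior with loss at most $2$: first the zero function, then the indicators of the sets $\{a_i\}$, and then $\HH$. The first two levels consist of functions that are known in advance not to be the target. Theorem~\ref{th:proper} shows that such functions are needed.

{\noindent\bf Example: global stability.} Let $\X$ be countable, let $f(S)$ be the first function in the list of Theorem~\ref{th:count} that agrees with $S$, and put $M:=D2^{51D}$. Suppose that the examples are i.i.d.\ and labelled by a member of $\HH$, and fix $n\in\N$. As the sample grows, $f$ changes at most $M$ times. So there is an $a\in\{0,\dots,4M-1\}$ such that independent samples $S,S'$ of size $2^an$ satisfy $f(S)=f(S+S')$ with probability at least $3/4$. By symmetry, $f(S)=f(S')$ with probability at least $1/2$. Hence some function $g$ satisfies $f(S)=g$ with probability at least $1/2$. This $g$ agrees with $S$ with probability at least $1/2$, so its error is at most $1/n$. A learner that chooses $a$ at random therefore outputs one fixed accurate function with probability at least $1/(8M)=2^{-O(d)}$. This is the global stability property of \cite{BLM20}; see also \cite{GGKM21}. Exponential dependence on $d$ is necessary here \cite{CCMY24}.

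\section{Limits of Bayesian learning}\label{s:low}
The priors of the previous section charge functions outside the class, and their loss is quadratic or exponential in a quantity that other learners attain exactly. We now show that none of this can be avoided.

\subsection{Priors on the class itself}
\begin{theorem}\label{th:proper}
For every $n\ge2$ there is a class $\HH$ with $\dim\HH\le2$ and $|\HH|=n2^{n-1}$ such that, for every prior supported on $\HH$, the majority vote makes at least $n-1$ mistakes on some realizable sequence. In particular, every such prior has loss at least $(n-1)/2$.
\end{theorem}
\begin{proof}
Take the class of rows and cells, with $n$ rows $i$ and $2^{n-1}$ cells $j$ in each row. For $s=0,\dots,n-1$, choose among the rows not chosen before the row $i_s$ whose $2^s$ lightest functions have the least total weight. Mark these $2^s$ functions, and denote their total weight by $W_s$.

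The row $i_{s+1}$ was available at step $s$, and its $2^{s+1}$ lightest functions weigh at least twice as much as its $2^s$ lightest ones. Hence $W_{s+1}\ge2W_s$, and so $W_s>W_0+\dots+W_{s-1}$.

Present the example $(b_{ij},0)$ for each unmarked function $h_{ij}$, so that only the marked functions remain. Then present $(a_{i_s},0)$ for $s=n-1,\dots,1$. In each of these last $n-1$ rounds the label $1$ has posterior probability greater than $1/2$. The function marked in the row $i_0$ agrees with the whole sequence.
\end{proof}

\subsection{The quadratic lower bound}
\begin{theorem}\label{th:low}
For every sufficiently large $k$ there is a class $\HH$ on a finite domain, with $\dim\HH\le9k$, such that $\ell(\pi,\HH)>k^2/4$ for every generalized prior $\pi$, and in particular for every prior.
\end{theorem}

The class consists of exponentially many experts, whose advice is repeated on many blocks of points. On a few exceptional blocks the target is constant. We show that a learner with bounded loss has to be certain that all the blocks it has not seen are alike. The adversary can then present any labels that the posterior considers possible, by sending the zeros to one exceptional block and the ones to another. This uses up two exceptions, and costs the learner an amount proportional to the min-entropy of its posterior. A topological argument shows that the min-entropy can be made of order $k$ while a third of the experts are kept. Repeating this $k$ times gives the bound.

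We need two classical results. The first is the theorem of Ryll-Nardzewski \cite{RN57}: if all increasing subsequences of an infinite sequence of binary random variables have the same distribution, then this distribution is a mixture of i.i.d.\ Bernoulli distributions. The second is the following case of Ky Fan's lemma. For $w,w'\in\{-1,0,1\}^m$, write $w\preceq w'$ if $w'$ coincides with $w$ on the nonzero coordinates of $w$.

\begin{theorem}[\cite{Fan52}]\label{th:fan}
Let $\lambda$ map the nonzero vectors of $\{-1,0,1\}^m$ to nonzero integers. Suppose that $\lambda(-w)=-\lambda(w)$ for all $w$, and that $\lambda(w)\ne-\lambda(w')$ whenever $w\preceq w'$. Then there is a chain $w_1\prec\dots\prec w_m$ of nonzero vectors for which $|\lambda(w_1)|,\dots,|\lambda(w_m)|$ are all different.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\noindent{\em Step 1: the class.} Let $m:=3^k$ and $\X:=\{0,1\}^m\times\N$. The set $\{0,1\}^m\times\{t\}$ is called block $t$. A member $h$ of $\HH$ is specified by an \emph{expert} $i\in\{1,\dots,m\}$, a set of at most $2k$ \emph{exceptional} blocks, and a constant for each of these blocks. On an exceptional block $h$ equals the constant, and elsewhere $h(u,t)=u_i$.

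For each $i$ consider the learner that predicts $u_i$ on each block until it errs there, and from then on predicts on that block the label that it got wrong. If the target has the expert $i$, this learner makes at most $2k$ mistakes. By Theorem~\ref{th:lit},
$$
\dim\HH\le\frac{2k+k\log3}{\log(4/3)}\le9k.
$$
Put $K:=k^2/4$. We will show that, for some $N$, the restriction of $\HH$ to the first $N$ blocks has no generalized prior of loss at most $K$. Suppose, on the contrary, that it has one for every $N$.

{\em Step 2: an invariant prior.} There are countably many pairs $(S,T)$ of samples with $S$ realizable. Pass to a subsequence of the values of $N$ along which all the numbers $\pi_S[T]$ converge. Additivity on cylinders, the identity~(\ref{eq:bayes}) and the bound on the loss of each finite sequence are preserved in the limit. By Kolmogorov's extension theorem we obtain a generalized prior $\pi$ for $\HH$ with loss at most $K$.

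A strictly increasing map $\sigma:\N\to\N$ acts on samples by renumbering the blocks, and takes realizable samples to realizable ones. We may assume that
\begin{equation}\label{eq:inv}
\pi_{\sigma S}[\sigma T]=\pi_S[T]\qquad\text{for all $\sigma$, $S$ and $T$.}
\end{equation}
Indeed, if $S$ and $T$ lie in the first $a$ blocks, then the left-hand side depends only on the set $\{\sigma(1),\dots,\sigma(a)\}$. By the infinite Ramsey theorem there is, for each $n$, an infinite set $I_n\subset\N$ such that, for each of the first $n$ pairs $(S,T)$, this number varies by at most $1/n$ over the maps $\sigma$ with values in $I_n$. Let $\sigma_n$ enumerate $I_n$ in increasing order. The numbers $\pi_{\sigma_nS}[\sigma_nT]$ define a generalized prior with loss at most $K$, and any limit point of these generalized priors satisfies~(\ref{eq:inv}).

{\em Step 3: unseen blocks are alike.} Let $Y_t:\{0,1\}^m\to\{0,1\}$ denote the restriction of a random function to block $t$. Let $S$ lie in the first $b$ blocks and agree with a member of $\HH$ that has fewer than $2k$ exceptional blocks. We claim that
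\begin{equation}\label{eq:alike}
Y_{b+1}=Y_{b+2}=\cdots\qquad\pi_S\text{-almost surely.}
\end{equation}
Let $i$ be the expert of this member, and fix $u\in\{0,1\}^m$. Apply~(\ref{eq:inv}) to the maps that fix $1,\dots,b$. By the theorem of Ryll-Nardzewski, under $\pi_S$ the events $\{Y_t(u)\ne u_i\}$, $t>b$, are conditionally independent with a common random probability $\theta$.

After $S$, present the point $(u,b+1)$ with the label $1-u_i$, and then the points $(u,b+2),(u,b+3),\dots$ with the label $u_i$. This sequence is realizable, since block $b+1$ can be made exceptional. Its first $n$ examples have $\pi_S$-probability $\E\,\theta(1-\theta)^{n-1}$, which tends to $0$. If $0<\theta<1$ with positive probability, then all these numbers are positive, and by~(\ref{eq:prod}) the loss is unbounded. Hence $\theta\in\{0,1\}$ almost surely. Since $u$ was arbitrary, (\ref{eq:alike}) follows.

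{\em Step 4: a chain with many colours.} We will use the following statement.

\medskip
\noindent{\bf (C)} {\em Let $|V|=3s$. Suppose that the subsets of $V$ of size at least $s$ are coloured so that disjoint sets have different colours. Then there is a chain $B_1\supset\dots\supset B_n$ of such sets, all of different colours, with $n\ge s/2+1$.}
\medskip

We derive it from Theorem~\ref{th:fan} with a labelling of the kind used for Kneser graphs in \cite{Mat04}. Let the colours be positive integers, and let $w\in\{-1,0,1\}^V$ have $a\ge1$ nonzero coordinates. If $a\le2s-2$, put $\lambda(w):=\pm a$, with the sign of the first nonzero coordinate. Otherwise, at least one of the disjoint sets $\{i:w_i=1\}$ and $\{i:w_i=-1\}$ is coloured. Among those that are, select the one with the larger colour $c$, and put $\lambda(w):=\pm(2s+c)$, with the sign that $w$ has on the selected set.

Clearly $\lambda(-w)=-\lambda(w)$. Suppose that $w\preceq w'$ have opposite labels. If the labels are of the first kind, then $w$ and $w'$ have equally many nonzero coordinates, so $w=w'$. If they are of the second kind, then the two selected sets are disjoint and have the same colour. Both cases are impossible, so Theorem~\ref{th:fan} applies. In the resulting chain $w_a$ has $a$ nonzero coordinates, and so $s+2$ of the labels are of the second kind. At least half of these have the same sign. The corresponding selected sets are nested and have different colours, which proves (C).

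{\em Step 5: forcing a diffuse posterior.} The adversary plays $k$ phases. Before a phase it has presented a sample $S$, lying in the first $b$ blocks, and has declared at most $2k-2$ of these blocks exceptional. The labels of $S$ are constant on each exceptional block. It also has a set $V$ of $3s$ experts, each of which is correct on $S$ outside the exceptional blocks. Initially $S$ is empty and $V$ contains all $3^k$ experts.

For $B\subset V$ with $|B|\ge s$, let
$$
Z_B:=\{(u,y)\in\{0,1\}^m\times\{0,1\}:\ u_i=y\text{ for all }i\in B\}.
$$
Put $q:=\lfloor K\rfloor+1$. For $0\le a\le q$, let $S_B^a$ consist of $S$ and of a copy of $Z_B$ in each of the blocks $b+1,\dots,b+a$, and let $S_B:=S_B^q$. All these samples are realizable with fewer than $2k$ exceptional blocks. Let $\mu_B$ be the distribution of $Y_{b+q+1}$ under $\pi_{S_B}$.

First, $\mu_B$ is concentrated on functions that agree with $Z_B$. Indeed, if $S_B^a$ had probability zero under $\pi_{S_B^{a-1}}$ for each $a=1,\dots,q$, then by~(\ref{eq:basic}) the loss would be at least $q>K$. So for some $a$ this probability is positive. By~(\ref{eq:alike}) for $S_B^{a-1}$, after conditioning on $S_B^a$ all the $Y_t$ with $t\ge b+a$ agree with $Z_B$ almost surely. The remaining examples of $S_B$ then do not change the posterior.

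Second, there is a set $B\subset V$ with $|B|\ge s$ such that
\begin{equation}\label{eq:diffuse}
\max_\phi\mu_B(\phi)<\gamma:=\frac{2(1+K)}{s}.
\end{equation}
Suppose not, and colour each $B$ by a function $\phi$ with $\mu_B(\phi)\ge\gamma$. If $B$ and $B'$ are disjoint, then some $u$ equals $1$ on $B$ and $0$ on $B'$, so no function agrees with both $Z_B$ and $Z_{B'}$. Thus disjoint sets have different colours. Take a chain $B_1\supset\dots\supset B_n$ as in (C). We have $S_{B_1}\subset\dots\subset S_{B_n}$, so these samples occur along one realizable sequence. By~(\ref{eq:basic}),
$$
n\gamma\le\sum_\phi\max_{a\le n}\mu_{B_a}(\phi)\le1+\sum_{a=1}^{n-1}v(\mu_{B_a},\mu_{B_{a+1}})\le1+K.
$$
This gives $n\le s/2$, a contradiction.

{\em Step 6: collecting the loss.} The adversary extends $S$ to $S_B$, for a set $B$ that satisfies~(\ref{eq:diffuse}). It then takes two new blocks, $t_0:=b+q+1$ and $t_1:=b+q+2$. By~(\ref{eq:alike}), under $\pi_{S_B}$ we have $Y_{t_0}=Y_{t_1}$ almost surely, and this function has the distribution $\mu_B$.

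The adversary goes through all $u\in\{0,1\}^m$. For each $u$ it picks a value $y$ of $Y_{t_0}(u)$ that has probability at least $1/2$ under the current posterior, and presents the point $(u,t_y)$ with the label $y$. All these conditionings are on events of positive probability, so the equality $Y_{t_0}=Y_{t_1}$ persists. Hence $p_t\ge1/2$ in each of these rounds, and the product of the $p_t$ equals $\mu_B(\phi)$ for the function $\phi$ formed by the chosen labels. Since $1-p\ge\frac12\log(1/p)$ for $p\in[1/2,1]$, the loss in these rounds is at least
$$
\frac12\log\frac1{\mu_B(\phi)}\ge\frac12\log\frac{s}{2(1+K)}.
$$
All labels presented in block $t_0$ are $0$, and all those in block $t_1$ are $1$. The adversary declares these two blocks exceptional, replaces $V$ by a subset of $B$ of size $s$, and starts the next phase.

The phases have $s=3^{k-1},3^{k-2},\dots,1$. At the end one expert remains and $2k$ blocks are exceptional, so the whole sequence is realizable. Therefore
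$$
\frac{k^2}{4}=K\ge\frac12\sum_{i=0}^{k-1}\log\frac{3^i}{2(1+K)}=\frac{\log3}{4}\,k^2-O(k\log k),
$$
which is false for large $k$.
\end{proof}

{\noindent\bf Example: predicting with the most probable function.} Let $\X=\{0,1\}^{3s}$ and let $\HH$ consist of the $3s$ coordinate functions, so that halving makes at most $\log(3s)$ mistakes. Fix any ordering of all functions on $\X$, and colour each set $B$ by the first function that agrees with $Z_B$. Along the chain given by (C) this function changes at least $s/2$ times, and each change requires a mistake. So, for every prior, predicting with the most probable function (ties being broken in a fixed order) results in $\Omega(2^d)$ mistakes, where $d=\dim\HH$. Together with Theorem~\ref{th:count}, this shows that the optimal bound for this rule is $2^{\Theta(d)}$, even on finite domains.

\subsection{The cost of countable additivity}
Finally, we show that on infinite domains the gap between Theorems~\ref{th:up} and~\ref{th:count} is real.

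\begin{theorem}\label{th:exp}
For every $d\ge2$ there is a countable class $\HH$ on a countable domain, with $\dim\HH\le d$, such that every ordinary prior has loss at least $2^{d-1}-1$. Moreover, if a prior gives positive mass to each member of $\HH$, then its majority vote makes at least $2^{d-1}-1$ mistakes on some realizable sequence.
\end{theorem}
\begin{proof}
Let $n:=2^{d-1}$, let $\X$ consist of the subsets of $\N$ of size at most $n$, and let $\HH:=\{h_i:i\in\N\}$, where $h_i(x)=1$ if and only if $i\in x$. One can predict $0$ until the first mistake, and then run halving on the at most $n$ functions that remain. Hence $\dim\HH\le d$.

If a prior $\pi$ has finite loss, then by~(\ref{eq:prod}), applied to an enumeration of $\X$, it gives positive mass to each $h_i$. So we may assume this in both statements.

For a finite $J\subset\N$ and $M\in\N$, let $E(J,M)$ be the set of functions that equal $0$ at every $x\subset\{1,\dots,M\}\setminus J$ and equal $1$ at some $x\subset\N\setminus J$. As $M$ grows, these sets decrease to the empty set, so $\pi(E(J,M))\to0$. Fix $\eta\in(0,1/2)$ and put $i_1:=1$. Given $J_j:=\{i_1,\dots,i_j\}$ with $j<n$, choose $M_j\ge i_j$ such that
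$$
\pi(E(J_j,M_j))\le\eta\,\pi(h_{i_j}),
$$
and put $i_{j+1}:=M_j+1$.

Present, with the label $0$, all points $x\subset\{1,\dots,i_n\}\setminus J_n$. Then present, with the label $1$, the points $x_j:=\{i_j,\dots,i_n\}$ for $j=1,\dots,n$. The function $h_{i_n}$ agrees with this sequence.

Consider the round in which $x_{j+1}$ is presented. The function $h_{i_j}$ agrees with all the earlier examples. Every function that agrees with them and equals $1$ at $x_{j+1}$ lies in $E(J_j,M_j)$. So the correct label has posterior probability at most $\eta$. This happens in $n-1$ rounds, and $\eta$ was arbitrary.
\end{proof}

\section{Discussion}\label{s:disc}
Every class that can be learned with boundedly many mistakes can be learned by conditioning a fixed, possibly lexicographic, prior. For posterior sampling, the best bound in terms of the Littlestone dimension is $\Theta(d^2)$. It becomes $2^{\Theta(d)}$ if the prior on an infinite domain has to be countably additive, and there is no bound at all if the prior has to be supported on the class.

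The most immediate remaining question concerns the majority vote on finite domains. Theorem~\ref{th:up} gives $O(d^2)$ mistakes, but we have no lower bound beyond $d$. Step~3 of the proof of Theorem~\ref{th:low} relies on the fact that a prior which expects label noise makes posterior sampling err forever. The majority vote can tolerate such a prior, and it is possible that this allows $O(d)$ mistakes.

Our bounds are for the worst class of a given dimension. It would be interesting to find a combinatorial quantity that determines, up to a constant factor, the least loss of a prior on each particular class. We have also said nothing about computation: the levels~(\ref{eq:G}) are defined through the value of a game, and we do not know for which classes one can sample from the posteriors efficiently.

Finally, the same question can be asked for problems with many labels, for partial functions, and for bandit feedback. In each of these settings one may ask whether a single prior can compete with the best learner, and which hypotheses outside the class it has to charge in order to do so.

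\begin{thebibliography}{99}
\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, S.~Moran. Private PAC learning implies finite Littlestone dimension. In {\em STOC}, 2019.
\bibitem{AL99} P.~Auer, P.~M.~Long. Structural results about on-line learning models with and without queries. {\em Machine Learning}, 36, 1999.
\bibitem{BF72} J.~Barzdin, R.~Freivalds. On the prediction of general recursive functions. {\em Soviet Mathematics Doklady}, 13, 1972.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. In {\em COLT}, 2009.
\bibitem{BLM20} M.~Bun, R.~Livni, S.~Moran. An equivalence between private classification and online prediction. In {\em FOCS}, 2020.
\bibitem{CF20} H.~Chase, J.~Freitag. Bounds in query learning. In {\em COLT}, 2020.
\bibitem{CCMY24} Z.~Chase, B.~Chornomaz, S.~Moran, A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In {\em STOC}, 2024.
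\bibitem{DKSZ16} M.~Darnst\"adt, T.~Kiss, H.~U.~Simon, S.~Zilles. Order compression schemes. {\em Theoretical Computer Science}, 620, 2016.
\bibitem{Fan52} K.~Fan. A generalization of Tucker's combinatorial lemma with topological applications. {\em Annals of Mathematics}, 56, 1952.
\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In {\em STOC}, 2021.
\bibitem{Gold67} E.~M.~Gold. Language identification in the limit. {\em Information and Control}, 10, 1967.
\bibitem{HLM21} S.~Hanneke, R.~Livni, S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In {\em COLT}, 2021.
\bibitem{HKS94} D.~Haussler, M.~Kearns, R.~E.~Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. {\em Machine Learning}, 14, 1994.
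\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. {\em Machine Learning}, 2, 1988.
\bibitem{LW94} N.~Littlestone, M.~K.~Warmuth. The weighted majority algorithm. {\em Information and Computation}, 108, 1994.
\bibitem{LM20} R.~Livni, S.~Moran. A limitation of the PAC-Bayes framework. In {\em NeurIPS}, 2020.
\bibitem{MT92} W.~Maass, G.~Tur\'an. Lower bound methods and separation results for on-line learning models. {\em Machine Learning}, 9, 1992.
\bibitem{MM22} M.~Malliaris, S.~Moran. The unstable formula theorem revisited via algorithms. arXiv:2212.05050, 2022.
\bibitem{MS14} M.~Malliaris, S.~Shelah. Regularity lemmas for stable graphs. {\em Transactions of the American Mathematical Society}, 366, 2014.
\bibitem{Mat04} J.~Matou\v{s}ek. A combinatorial proof of Kneser's conjecture. {\em Combinatorica}, 24, 2004.
\bibitem{MSS23} S.~Moran, H.~Schefler, J.~Shafer. The Bayesian stability zoo. In {\em NeurIPS}, 2023.
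\bibitem{MY26} S.~Moran, C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem{Renyi55} A.~R\'enyi. On a new axiomatic theory of probability. {\em Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 1955.
\bibitem{RN57} C.~Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. {\em Colloquium Mathematicum}, 4, 1957.
\bibitem{Stable26} Stable sample compression and recursive teaching at finite Littlestone dimension. arXiv:2612.25536, 2026.
\end{thebibliography}

\end{document}
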